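\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Interaction:\\ A Note on Optimal Local Convergence of Simultaneous Gradient Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast Simultaneous Gradient Ascent (SGA) can converge locally to a stable Nash equilibrium when its learning rates are chosen freely. Let $\kappa$ be the condition number of the players' own curvature, and let $\chi$ be the relative size of their interaction. \citet{ls} proved that $O((\kappa+\chi)^2\log(1/\epsilon))$ iterations suffice, and later work reduced the leading factor to $\kappa+\chi$. We show that the optimal local factor is $\sqrt{(1+\chi)(\kappa+\chi)}$. A periodic nonnegative schedule attains it, and no choice of learning rates does better, even one that is negative, adaptive, or made with full knowledge of the game. For nonlinear games with no control on the variation of the Hessian, we give a randomized schedule with factor $(1+\chi)^{1-\nu}(\kappa+\chi)^{\nu}$, where $\nu\approx0.786$. Both upper bounds improve the best known rates for SGA by a power of $\kappa/(1+\chi)$ when the interaction is weaker than the curvature.
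\end{abstract}

\section{Introduction}

We study the number of gradient steps needed to approach a local saddle point $z_*=(\theta_*,\omega_*)$ of a smooth zero-sum game
\[
\min_{\theta\in\R^p}\max_{\omega\in\R^q}U(\theta,\omega).
\]
The basic method, familiar from the training of generative adversarial networks, is \emph{Simultaneous Gradient Ascent} (SGA), also called gradient descent-ascent:
\begin{equation}\label{e:sga}
\theta_{t+1}=\theta_t-\eta_t\nabla_\theta U(\theta_t,\omega_t),\qquad
\omega_{t+1}=\omega_t+\eta_t'\nabla_\omega U(\theta_t,\omega_t).
\end{equation}
It stores only the current point $z_t=(\theta_t,\omega_t)$, and its only parameters are the learning rates. Alternating updates are the special case in which $\eta_t$ and $\eta'_t$ vanish in turn.

Suppose each player's curvature lies in $[\mu,L]$ and the interaction term $\nabla_{\theta\omega}U$ has norm at most $\ell$. Put
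\[
\kappa=L/\mu,\qquad \chi=\ell/\mu,\qquad K_s=(1+\chi)^{1-s}(\kappa+\chi)^s .
\]
By the \emph{complexity} of a method we mean the order of the factor multiplying $\log(1/\epsilon)$ in its iteration count.

Theorem 1 of \citet{ls} gives complexity $K_1^2$ for a fixed learning rate and identifies the interaction as a cause of slow convergence. The sharp complexity for fixed rates is $\kappa+\chi^2$ \citep{zamani,lee}. Alternation achieves $K_1$ locally \citep{zwlg} and $\kappa+\chi\sqrt\kappa$ globally \citep{lee}. \citet{sa} obtained $K_1$ globally with random and sometimes negative learning rates. To our knowledge $K_1$ is the best bound available for \eqref{e:sga}, locally or globally. It is optimal when $\chi\ge\kappa$, but for weaker interaction two questions remain.
\begin{itemize}
\item \textbf{Acceleration by learning rates.} A single player can use long steps to lower $\kappa$ to $\sqrt\kappa$ on quadratics \citep{young}, and to $\kappa^{\nu}$ in general \citep{ap}, where $\nu=\log2/\log(1+\sqrt2)$. Long steps also amplify the rotation caused by the interaction, so it is unclear whether these gains survive in a game.
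\item \textbf{The unavoidable cost of interaction.} First-order methods with memory solve quadratic games with complexity $\sqrt\kappa+\chi$ \citep{kgr,tho}, which is optimal \citep{zhz}. A good schedule lets SGA match them when $\chi=0$ and when $\chi\ge\kappa$. One may ask whether it can do so in between.
\end{itemize}
We answer both questions; Table~\ref{t:rates} summarizes the results.
\begin{itemize}
\item \textbf{Local case: the exact price of interaction.} A deterministic nonnegative schedule has local complexity $K_{1/2}$ (Theorem~\ref{thm:local}). Every sequence of real learning rates obeys a matching lower bound, already on quadratic games (Theorem~\ref{thm:lower}). For SGA, curvature and interaction therefore combine through the product term $\sqrt{\kappa\chi}$.
\item \textbf{Nonlinear case: acceleration survives.} Using only the bounds $\mu,L,\ell$, a randomized schedule has complexity $K_\nu$ (Theorem~\ref{thm:nonlinear}). The guarantee is global when the bounds are global.
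\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Reference & Learning rates & Complexity & At $\chi=\sqrt\kappa$\\
\midrule
\citet{ls} & fixed & $O(K_1^2)$ & $\kappa^2$\\
\citet{lee} & fixed & $\Theta(\kappa+\chi^2)$ & $\kappa$\\
\citet{sa} & random, signed & $O(K_1)$ & $\kappa$\\
Theorem~\ref{thm:nonlinear} & random, signed & $O(K_\nu)$ & $\kappa^{0.894}$\\
\midrule
\citet{zwlg} & alternating & $O(K_1)$ & $\kappa$\\
Theorem~\ref{thm:local} & periodic, nonnegative & $O(K_{1/2})$ & $\kappa^{3/4}$\\
Theorem~\ref{thm:lower} & arbitrary & $\Omega(K_{1/2})$ & $\kappa^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Complexity of \eqref{e:sga}. The upper group needs only bounds on the Hessian. The lower group concerns quadratic games and sufficiently small neighborhoods of $z_*$.}
\label{t:rates}
\end{table}

Section~\ref{s:local} treats the local case and Section~\ref{s:nonlinear} the nonlinear case. Section~\ref{s:concl} lists open problems. All proofs are in Appendix~\ref{s:proofs}.

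\section{Local Case: Optimal Non-asymptotic Convergence}\label{s:local}

Write $F=(\nabla_\theta U,-\nabla_\omega U)$, and let $B_2(z,r)$ be the closed Euclidean ball. We use the hypothesis of \citet{ls}, with its constants named.

\begin{asmp}[Local Strong Convexity-Concavity]\label{a:main}
The function $U$ is twice continuously differentiable and $F(z_*)=0$. For some $R\in(0,\infty]$, $0<\mu\le L$ and $\ell\ge0$, throughout $B_2(z_*,R)$,
\[
\mu I\preceq\nabla_{\theta\theta}U\preceq LI,\qquad
\mu I\preceq-\nabla_{\omega\omega}U\preceq LI,\qquad
\|\nabla_{\theta\omega}U\|\le\ell .
\]
\end{asmp}

If the players have different constants, one can rescale each variable, which preserves the form of \eqref{e:sga}. Our upper bounds then hold in the rescaled norm with $\kappa=\max\{L_\theta/\mu_\theta,L_\omega/\mu_\omega\}$ and $\chi=\ell/\sqrt{\mu_\theta\mu_\omega}$.

In the first schedule the players take turns. A turn consists of Chebyshev steps \citep{young}, arranged in a stable order of the kind introduced by \citet{lf}; see also \citet{agz}. The strength of the interaction determines how long a turn lasts.

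\begin{defn}[Chebyshev Turns]\label{d:cheb}
Let $h=1/(3(1+\chi))$, and let $n\in\{1,2,4,\dots\}$ be the least power of two with $n^2\ge h\kappa$. Define lists of angles by $\mathcal L(1,\alpha)=(\alpha)$ and
$\mathcal L(2k,\alpha)=\big(\mathcal L(k,\alpha/2),\,\mathcal L(k,\pi-\alpha/2)\big)$.
In a turn, one player uses the $n$ learning rates
\[
\frac{h}{\mu n^2\,(\cosh(2/n)-\cos\alpha)},\qquad \alpha\in\mathcal L(n,\pi/2),
\]
in this order, while the other player uses rate zero. The players alternate turns, starting with $\theta$.
\end{defn}

\begin{thm}[Optimal Local Convergence: SGA]\label{thm:local}
Let Assumption~\ref{a:main} hold, and let $J=\nabla F(z_*)$. Suppose $z_0\in B_2(z_*,r)$, where $r$ is such that
\begin{equation}\label{e:lin}
\|F(z)-J(z-z_*)\|\le10^{-6}n^{-13}\mu\|z-z_*\|\quad\text{on }B_2(z_*,150n^7r).
\end{equation}
Then, for $0<\epsilon\le r$, SGA with Chebyshev turns satisfies $z_T\in B_2(z_*,\epsilon)$ at
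\[
T=2n\left\lceil168(1+\chi)\log\frac{3nr}{\epsilon}\right\rceil
=O\Big(K_{1/2}\log\frac{3nr}{\epsilon}\Big)
\]
and at every later multiple of $2n$.
\end{thm}

\begin{remark}
Condition \eqref{e:lin} holds for all small $r$, because $F$ is differentiable. It holds for every $r$ if $U$ is quadratic, and for $r\le10^{-8}n^{-20}\mu/M$ if the Hessian is $M$-Lipschitz. From any other point of $B_2(z_*,R)$, the fixed learning rate of \citet{ls} reaches $B_2(z_*,r)$ in a number of steps $T_0$ that does not depend on $\epsilon$. Under their hypothesis alone, $T_0+O(K_{1/2}\log(3nr/\epsilon))$ iterations are thus enough.
\end{remark}

The next theorem shows that $K_{1/2}$ cannot be improved. The game is fixed before the learning rates are, so the bound covers line searches, randomized rules, and rules that know $U$.

\begin{thm}[Lower Bound: All Learning Rates]\label{thm:lower}
Let $\kappa\ge2$, $\chi\ge0$ and $T\ge1$. There are a quadratic game with $p=q\le3(T+1)$, satisfying Assumption~\ref{a:main} with $R=\infty$, and a point $z_0\ne z_*$ such that every choice of real numbers $(\eta_t,\eta'_t)_{t<T}$ in \eqref{e:sga} gives
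\[
\|z_T-z_*\|\ge\frac1{\sqrt3}\exp\Big(-\frac{40\,T}{K_{1/2}}\Big)\|z_0-z_*\|.
\]
\end{thm}

\begin{remark}
For $\kappa\ge2$ and $\epsilon\le r/\kappa$, the two theorems show that the best schedule needs $\Theta(K_{1/2}\log(r/\epsilon))$ iterations on quadratic games. At $\chi=\sqrt\kappa$ the factor is $\kappa^{3/4}$, against $\kappa^{1/2}$ for methods with memory. So Young's theorem, that learning rates alone give the optimal rate on quadratics, fails for two players.

The quantity $K_{1/2}$ is also the oracle complexity of general nonlinear games \citep{wl,pod}. The lower bound of \citet{pod} requires a nonlinear interaction, so it does not apply to quadratic games. Theorem~\ref{thm:lower} has a different cause. Stability under high curvature limits the number of long steps, while resolving the interaction requires many of them.
\end{remark}

\section{Nonlinear Case: Acceleration without Linearization}\label{s:nonlinear}

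We now remove condition \eqref{e:lin}. The schedule has two borrowed ingredients. The first is a variant of the silver stepsizes of \citet{ap}. The second is the random step with opposite signs of \citet{sa}, which damps rotation. Their step has size of order $1/(L+\ell)$, whereas ours must have size of order $1/(\mu+\ell)$. A step that long can land where the gradient is very large. We absorb it by letting the players respond on geometrically increasing time scales.

\begin{defn}[Blocks, Ladders and Rounds]\label{d:silver}
Let $\rho=1+\sqrt2$. Define lists of learning rates by
\[
\Pi(t)=(t)\ \text{ if }tL\le1,\qquad
\Pi(t)=\big(\Pi(t/\rho),\ t/\rho^2,\ \Pi(t/\rho)\big)\ \text{ otherwise}.
\]
In a \emph{block of length $t$}, one player uses $\Pi(t)$ and the other uses rate zero.

Let $\gamma=1/16$, let $\zeta>0$ be a small universal constant, and put $\tau=\zeta/(\mu+\ell)$. Let $m\ge2$ be the least integer with $2^{1-m}(1+\tau L)\le\zeta$. Set $t_1=2^{1-m}$ and $t_j=2^{j-1-m}$ for $2\le j\le m$. In a \emph{ladder}, for $j=1,\dots,m$, first the leader and then the other player performs a block of length $t_j\tau$. A \emph{round} consists of:
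\begin{enumerate}
\item a ladder led by $\theta$;
\item one step, the \emph{kick}, with $(\eta,\eta')=\pm(\gamma\tau,-\gamma\tau)$, where the sign is a fresh fair coin;
\item a ladder led by $\omega$;
\item a block of length $\gamma\tau$ for the player whose rate in the kick was negative.
\end{enumerate}
The schedule opens with a block of length $\tau$ for each player and then repeats rounds.
\end{defn}

\begin{thm}[Accelerated Convergence: Nonlinear Games]\label{thm:nonlinear}
There are universal constants $\zeta,c_0>0$ with the following property. Let Assumption~\ref{a:main} hold, let $z_0\in B_2(z_*,r)$, and run SGA with the schedule of Definition~\ref{d:silver}. There is an event $\mathcal E$ of probability at least $1-c_0r^2/R^2$ on which all iterates stay in $B_2(z_*,R)$, and
\[
\E\big[\|z_T-z_*\|^2\,\mathbf 1_{\mathcal E}\big]\le c_0r^2\exp\Big(-\frac{T}{c_0K_\nu}\Big)\qquad\text{for all }T\ge0 .
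\]
In particular, if $R=\infty$, then $\E\|z_T-z_*\|^2\le\epsilon^2$ whenever $T\ge c_0K_\nu\log(c_0r^2/\epsilon^2)$.
\end{thm}

\begin{remark}
The gain over $K_1$ is the factor $((\kappa+\chi)/(1+\chi))^{1-\nu}$. The extragradient method with fixed learning rates has complexity $\Omega(K_1)$ \citep[Proposition 5.4]{lee}. When $\kappa\gg1+\chi$, scheduled SGA therefore has a better worst-case rate than that method as well.
\end{remark}

\section{Conclusions and Future Work}\label{s:concl}

The optimal local complexity of SGA is $\sqrt{(1+\chi)(\kappa+\chi)}$, and a polynomial speed-up over earlier schedules remains available without linearization. We have not optimized the constants, which are large.

For nonlinear games we do not close the gap between $K_{1/2}$ and $K_\nu$. Methods with memory attain $K_{1/2}$ there \citep{pod}. For one player, $\nu$ is the sharp exponent among predetermined schedules \citep{ly,jh}, but those lower bounds do not cover a randomized schedule such as ours. It is also open whether $K_\nu$ can be reached deterministically, and what the optimal local complexity is when the players have very different condition numbers.

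\appendix
\section{Technical Proofs}\label{s:proofs}

Throughout, we translate so that $z_*=0$ and $U(0)=0$. Notation introduced inside a proof is local to that proof.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Divide $U$ by $\mu$, so that $\mu=1$. Write $J=\left[\begin{smallmatrix}A&C\\-C^T&B\end{smallmatrix}\right]$. A \emph{period} is a turn of $\theta$ followed by a turn of $\omega$.

\medskip\noindent\emph{Step 1: the polynomial of a turn.}
Let $\mathsf T_k$ be the Chebyshev polynomials, and put $u_0=\cosh(2/n)$ and $u(a)=u_0-ha/n^2$. Then $u(a)\in[0,u_0]$ for $a\in[0,\kappa]$. For $0<\alpha<\pi$ define
\[
Q_{k,\alpha}(a)=\frac{\mathsf T_k(u(a))-\cos\alpha}{\mathsf T_k(u_0)-\cos\alpha}.
\]
We have $Q_{1,\alpha}(a)=1-\eta a$, where $\eta$ is the learning rate attached to $\alpha$. The identity $\mathsf T_{2k}=2\mathsf T_k^2-1$ gives $Q_{2k,\alpha}=Q_{k,\alpha/2}\,Q_{k,\pi-\alpha/2}$. Hence the product of the factors $1-\eta a$ over a turn is
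\[
Q(a)=\mathsf T_n(u(a))/\cosh2 .
\]
Since $|\mathsf T_n'|\le\mathsf T_n'(u_0)$ on $[-1,u_0]$, on $[0,\kappa]$ we have
\[
|Q'|\le-Q'(0)=\frac{h\tanh2}{n\sinh(2/n)}\le\frac h2 .
\]
In particular, the learning rates of a turn sum to at most $h/2$.

Let $a_0=n^2(u_0-1)/h\le(\cosh2-1)/h$. The polynomial $Q$ is convex on $[0,a_0]$, with $Q(0)=1$ and $Q(a_0)=1/\cosh2$. Also $|Q(a)|\le1/\cosh2$ for $a_0\le a\le\kappa$. Therefore
\[
1-Q(a)\ge\Big(1-\frac1{\cosh2}\Big)\min\{1,a/a_0\}\ge\tfrac14\min\{1,ha\}.
\]
Put $s(a)=(1-Q(a))/a$. Using $\kappa\le n^2/h$, we obtain for $a\in[1,\kappa]$
\begin{equation}\label{e:poly}
\frac h4\le1-Q(a)\le\frac43,\qquad \frac{h}{4n^2}\le s(a)\le\frac h2 .
\end{equation}

\noindent\emph{Step 2: the linearized game.}
If $F(z)=Jz$, a period maps $(\theta,\omega)$ to
\[
\theta^+=\theta-s(A)(A\theta+C\omega),\qquad
\omega^+=\omega-s(B)(B\omega-C^T\theta^+).
\]
Change variables to $w=(s(A)^{-1/2}\theta,\ s(B)^{-1/2}\omega)$. Put $\hat A=I-Q(A)$, $\hat B=I-Q(B)$, $\hat C=s(A)^{1/2}Cs(B)^{1/2}$, and
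\[
\hat J=\begin{bmatrix}\hat A&\hat C\\-\hat C^T&\hat B\end{bmatrix},\qquad
N=I-\frac12\begin{bmatrix}\hat A&\hat C\\\hat C^T&\hat B\end{bmatrix}.
\]
The form $\|w\|_N^2=w^TNw$ extends the energy that alternating updates conserve in bilinear games \citep{bgp}. By \eqref{e:poly}, $\|\hat C\|\le h\chi/2\le1/6$. Hence $\|\hat J\|\le3/2$ and $\frac14I\preceq N\preceq\frac{13}{12}I$.

In terms of the midpoint $\bar w=(w+w^+)/2$, the update reads $N(w^+-w)=-\hat J\bar w$. Consequently
\[
\|w^+\|_N^2-\|w\|_N^2=-2\bar w^T\hat J\bar w\le-\tfrac h2\|\bar w\|^2 .
\]
Moreover $w=\bar w+\frac12N^{-1}\hat J\bar w$, so $\|w\|_N^2\le(\sqrt{13/12}+3/2)^2\|\bar w\|^2\le7\|\bar w\|^2$. Thus a period contracts the norm $|z|:=\|w\|_N$ by the factor $\sqrt{1-h/14}\le1-h/28$. By \eqref{e:poly}, the largest and smallest values of $|z|/\|z\|$ differ by a factor of at most $\sqrt{2n^2\cdot13/3}\le3n$.

\medskip\noindent\emph{Step 3: partial products.}
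We claim that every product of consecutive factors from $\mathcal L(k,\alpha)$ is at most $k^3(\pi/\alpha)^2$ in absolute value on $[0,\kappa]$.

From the definition, $|Q_{k,\alpha}|\le\max\{1,\cot^2(\alpha/2)\}$. This proves the claim for $k=1$. It also shows that the second half of any list has product at most $1$, since its angle is at least $\pi/2$. By induction, every proper final segment of a list has product at most $1$.

Now consider a segment of $\mathcal L(2k,\alpha)$. If it lies in one half, induction gives the bound $4k^3(\pi/\alpha)^2$. Otherwise it is a final segment of the first half followed by an initial segment of the second. These are bounded by $\max\{1,\cot^2(\alpha/4)\}\le16/\alpha^2$ and by $4k^3$, respectively. Since $64\le8\pi^2$, the claim follows. Within a turn, the bound is $4n^3$.

A stretch of linearized steps within a turn of $\theta$ maps $\theta$ to $P(A)\theta-\sum_j\eta_jP_j(A)C\omega$, where $P$ and the $P_j$ are such products. Its transition matrix therefore has norm at most $4n^3(1+h\chi/2)\le5n^3$. The same holds for $\omega$. So every stretch within a period has transition matrix of norm at most $G=25n^6$.

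\medskip\noindent\emph{Step 4: the remainder.}
Let $\delta=10^{-6}n^{-13}$, and suppose a period starts at $z$ with $\|z\|\le3nr$. Write each iterate as the linearized iterate plus the earlier remainders $F(z_t)-Jz_t$, multiplied by their learning rates and by transition matrices. The learning rates of a period sum to at most $h$. By \eqref{e:lin} and induction, every iterate of the period has norm at most
\[
G\|z\|+Gh\delta\cdot2G\|z\|\le2G\|z\|\le150n^7r .
\]
The endpoint differs from the linearized endpoint by at most $2G^2h\delta\|z\|$. Hence
\[
|z^+|\le(1-h/28+6nG^2h\delta)\,|z|\le(1-h/56)\,|z| .
\]
By induction over periods, $\|z_{2nk}\|\le3n(1-h/56)^kr$ for all $k$, which gives the stated $T$. Finally, $n\le2\sqrt{(\kappa+\chi)/(1+\chi)}$, so $n(1+\chi)\le2K_{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mu=1$. Complex-analytic lower bounds for games appear in \citet{az} and \citet{sa2}, where the iterates are polynomials in the Jacobian. With separate learning rates they are not, and we instead play two families of games against each other.

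\medskip\noindent\emph{Step 1: two families.}
On the scalar game $a(\theta^2-\omega^2)/2$, SGA multiplies $\theta$ and $\omega$ by
\[
P_1(a)=\prod_{t<T}(1-\eta_ta),\qquad P_2(a)=\prod_{t<T}(1-\eta'_ta).
\]
On the scalar game $\theta^2/2+c\theta\omega-\omega^2/2$, it applies the ordered product $M(c)$ of the matrices
\[
I-\begin{bmatrix}\eta_t&0\\0&\eta_t'\end{bmatrix}\begin{bmatrix}1&c\\-c&1\end{bmatrix}.
\]
At $c=i$ each factor fixes $v=(1,i)^T$. So $H(c)=\frac12v^*M(c)v$ is a polynomial of degree at most $T$ with $H(i)=1$. For real $c$,
\begin{equation}\label{e:H}
|H(c)|^2\le\tfrac12\|M(c)\|_{\rm F}^2,\qquad
|H(c)|\le\prod_{t<T}\big(1+|\eta_t|\sqrt{1+c^2}\big)\big(1+|\eta'_t|\sqrt{1+c^2}\big).
\end{equation}
We will find probability measures $\sigma_1$ on $[1,\kappa]$ and $\sigma_2$ on $[-\chi,\chi]$, independent of the learning rates, such that
\begin{equation}\label{e:goal}
Z:=\int(P_1^2+P_2^2)\,d\sigma_1+\frac12\int\|M\|_{\rm F}^2\,d\sigma_2\ \ge\ e^{-80T/K_{1/2}} .
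\end{equation}

This implies the theorem. Both integrands have degree at most $2T$, so Gaussian quadrature replaces each measure by one with at most $T+1$ atoms in the same interval, without changing $Z$. For each atom $a$ of $\sigma_1$ with weight $\beta$, take the first game, started at $\sqrt\beta\,(1,1)$. For each atom $c$ of $\sigma_2$ with weight $\beta$, take two copies of the second game, started at $\sqrt{\beta/2}\,(1,0)$ and $\sqrt{\beta/2}\,(0,1)$. The direct sum satisfies Assumption~\ref{a:main}, with $\|z_0\|^2=3$ and $\|z_T\|^2=Z$.

\medskip\noindent\emph{Step 2: growth away from an interval.}
Given a complex $w\notin[a,b]$, write $w=a+(b-a)\sin^2(\vartheta/2)$ with $\operatorname{Im}\vartheta>0$. If $\deg P\le T$, then $y^TP\big(a+(b-a)(2-y-y^{-1})/4\big)$ is a polynomial in $y$. The logarithm of its modulus at $y=e^{i\vartheta}$ is at most its Poisson integral over the unit circle. Thus there is a probability measure $\pi_w$ on $[a,b]$, independent of $P$, with
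\begin{equation}\label{e:poisson}
\log|P(w)|\le T\operatorname{Im}\vartheta+\int\log|P|\,d\pi_w .
\end{equation}
Both $|\sin x|$ and $|\cos x|$ are at least $|\operatorname{Im}x|$. For the interval $[1,\kappa]$ this gives $\operatorname{Im}\vartheta\le2\sqrt{|w-1|/(\kappa-1)}$. For the interval $[-\chi,\chi]$ and $w=i$ it gives $\operatorname{Im}\vartheta\le1/\chi$.

If $\chi>\kappa$, take $\sigma_2=\pi_i$ on $[-\chi,\chi]$ and any $\sigma_1$. Applying \eqref{e:poisson} to $H$, then Jensen's inequality and \eqref{e:H}, gives $Z\ge e^{-2T/\chi}$. Since $K_{1/2}^2\le3\chi^2$, \eqref{e:goal} follows. From now on assume $\chi\le\kappa$, and let $\pi_w$ refer to $[1,\kappa]$.

\medskip\noindent\emph{Step 3: curvature limits the long steps.}
Let $\xi,\xi'$ be independent standard Cauchy variables. Put $\varrho=\sqrt{1+\xi^2}$ and $\lambda=\mathbb P(|\xi|>\chi)$. Write $|\xi|=\cot(\pi u/2)$ with $u$ uniform on $(0,1)$. Then $\varrho\le1/u$, and $|\xi|>\chi$ exactly when $u<\lambda$. Hence
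\begin{equation}\label{e:cauchy}
\E\sqrt\varrho\le2,\qquad \E\big[\sqrt\varrho\,\mathbf 1_{|\xi|>\chi}\big]\le2\sqrt\lambda,\qquad
\lambda\le\frac1{\sqrt{1+\chi^2}}\le\frac{\sqrt2}{1+\chi}.
\end{equation}
The Cauchy law is the Poisson kernel of the upper half-plane at $i$, so $\E\log|1-is\xi'|=\log(1+|s|)$ for real $s$. Using \eqref{e:poisson}, \eqref{e:cauchy} and $|i\varrho\xi'-1|\le\varrho\sqrt{1+\xi'^2}$, we get
\begin{equation}\label{e:steps}
\sum_{t<T}\log(1+|\eta_t|\varrho)=\E_{\xi'}\log|P_1(i\varrho\xi')|
\le4T\sqrt{\frac{\varrho}{\kappa-1}}+\E_{\xi'}\int\log|P_1|\,d\pi_{i\varrho\xi'} .
\end{equation}
The same bound holds for $\eta'_t$ and $P_2$.

\medskip\noindent\emph{Step 4: interaction requires them.}
Let $\sigma_1=\E[\pi_{i\varrho\xi'}\mid|\xi|>\chi]$. Let $\sigma_2$ be the law of $\xi$ given $|\xi|\le\chi$, or the point mass at $0$ if $\chi=0$. The Poisson inequality in the upper half-plane gives $0=\log|H(i)|\le\E\log|H(\xi)|$. On the event $|\xi|>\chi$, apply the second bound in \eqref{e:H}, then \eqref{e:steps} and \eqref{e:cauchy}. This yields
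\[
0\le(1-\lambda)\int\log|H|\,d\sigma_2+\lambda\int\log|P_1|\,d\sigma_1+\lambda\int\log|P_2|\,d\sigma_1+16T\sqrt{\frac\lambda{\kappa-1}} .
\]
By Jensen's inequality each integral is at most $\frac12\log Z$. If $Z\ge1$ there is nothing to prove. Otherwise, since the weights sum to $1+\lambda\ge1$,
\[
\log Z\ge-32T\sqrt{\frac{\lambda}{\kappa-1}}\ge-\frac{80T}{K_{1/2}} .
\]
The last step uses \eqref{e:cauchy} and $\kappa+\chi\le4(\kappa-1)$. This proves \eqref{e:goal}.
\end{proof}

The proof of Theorem~\ref{thm:nonlinear} starts from the fact that a block satisfies the basic inequality of a proximal step. Closely related inequalities, with $u$ a minimizer, underlie the composition rules of \citet{gsw} and \citet{zj}, and the one-step case is standard \citep[see][]{tv}. We need an arbitrary $u$ and a local hypothesis, so we include a proof.

\begin{lem}[Blocks]\label{l:block}
Fix points $a,u_0$ and $t>0$, and put $\varrho=\|a-u_0\|+2t\|\nabla\phi(u_0)\|$. Suppose $0\preceq\nabla^2\phi\preceq LI$ on a convex set $\Omega\supseteq B_2(u_0,3\varrho)$. Then gradient descent on $\phi$ from $a$ with learning rates $\Pi(t)$ stays in $B_2(u_0,\varrho)$, and its endpoint $b$ satisfies
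\begin{equation}\label{e:block}
\|b-u\|^2+2t\big(\phi(b)-\phi(u)\big)+t^2\|\nabla\phi(b)\|^2\le\|a-u\|^2\qquad(u\in\Omega).
\end{equation}
In particular, $t\|\nabla\phi(b)\|\le\|a-b\|$ and $\|\nabla\phi(b)\|\le\|\nabla\phi(a)\|$. The list $\Pi(t)$ has at most $4\max\{1,tL\}^\nu$ entries.
\end{lem}

\begin{proof}
Put $\varrho_0=\|a-u_0\|$ and $G=\|\nabla\phi(u_0)\|$. We use induction on the depth of the recursion.

Suppose $tL\le1$. The gradient step is nonexpansive on $\Omega$, so $\|b-u_0\|\le\varrho_0+tG$. Let $g=\nabla\phi(a)$ and $g'=\nabla\phi(b)$. The point $w=b+tg'=a-t(g-g')$ lies in $B_2(u_0,3\varrho)$. Convexity at $b$ and smoothness at $a$ give
\[
\phi(b)+t\|g'\|^2\le\phi(w)\le\phi(a)-\tfrac t2\|g\|^2+\tfrac t2\|g'\|^2 .
\]
Combining this with $\|b-u\|^2\le\|a-u\|^2-2t(\phi(a)-\phi(u))+t^2\|g\|^2$ proves \eqref{e:block}.

Suppose $tL>1$, and put $H=t/\rho$ and $h=t/\rho^2$, so that $2H+h=t$. Let the first sub-block end at $v$, and set $g=\nabla\phi(v)$ and $v'=v-hg$. The induction hypothesis and convexity give
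\begin{equation}\label{e:half}
\|v'-u\|^2+2(H+h)\big(\phi(v)-\phi(u)\big)+(H^2-h^2)\|g\|^2\le\|a-u\|^2 .
\end{equation}
Since $\phi(v)-\phi(u_0)\ge-G(\varrho_0+2HG)$, this implies $\|v'-u_0\|\le\varrho_0+2(H+h)G$. So the induction hypothesis applies to the second sub-block, and all iterates lie in $B_2(u_0,\varrho)$.

Let $\Delta=\phi(v)-\phi(b)$ and $g'=\nabla\phi(b)$. Inequality \eqref{e:block} for the second sub-block, at $u=v$ and at $u=b$, gives
\begin{align*}
\|b-v\|^2-2H\Delta+H^2\|g'\|^2&\le h^2\|g\|^2,\\
H^2\|g'\|^2\le\|v-b-hg\|^2&\le\|v-b\|^2-2h\Delta+h^2\|g\|^2 .
\end{align*}
Adding them, $(H-h)\Delta\ge H^2\|g'\|^2-h^2\|g\|^2$. Now $H+h=\rho(H-h)$, $H^2-h^2=2\rho h^2$ and $(2\rho+1)H^2=t^2$. Therefore
\[
2(H+h)\Delta+(H^2-h^2)\|g\|^2+H^2\|g'\|^2\ge t^2\|g'\|^2 .
\]
Adding \eqref{e:half} to the inequality for the second sub-block, and using this bound, proves \eqref{e:block}.

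The two consequences follow by taking $u=b$, and by taking $u=a$ and using convexity. At depth $k=\lceil\log_\rho\max\{1,tL\}\rceil$ the list has $2^{k+1}-1$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Multiply $U$ by $\tau$. Then $\tau=1$, $\mu=\zeta/(1+\chi)$, $\ell\le\zeta$ and $L=\zeta\kappa/(1+\chi)$. We take $\zeta\le1/22$. Until $\zeta$ is fixed in Step 6, constants in $O(\cdot)$ are universal and independent of $\zeta$.

Consider a round that starts at $z=(\theta,\omega)$. Put $f=\|F(z)\|$, and assume $\|z\|+50f\le R$. We write
\[
X\le_*Y\quad\text{for}\quad X\le Y+O(\zeta f^2).
\]
The plan is to show that each player's objective is almost linear along the round unless that player's gradient norm drops, and that the kick makes progress in the linear case. Statements made for $\theta$ hold symmetrically for $\omega$.

\medskip\noindent\emph{Step 1: each player stays within $11f$ of its starting point.}
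We argue by induction over the blocks. If the claim holds so far, a block of the first player is gradient descent on $\tilde\phi=U(\cdot,\tilde\omega)$ with $\|\tilde\omega-\omega\|\le11f$. Thus $\|\nabla\tilde\phi(\theta)\|\le f+11\zeta f\le2f$. Apply Lemma~\ref{l:block} with $u_0=\theta$ and $\Omega=\{u:\|(u,\tilde\omega)\|\le R\}$, a set that contains $0$ and $B_2(\theta,33f)$. During a block of length $t$, the distance to $\theta$ grows by at most $4tf$.

Since $\sum_jt_j=1$, the first ladder keeps both players within $4f$. Its last blocks have length $1/2$, so by the lemma both partial gradients at its end are at most $16f+8\zeta f\le17f$. The kick therefore adds at most $2f$. The second ladder adds at most $4f$ and the final block at most $f/4$. The total is below $11f$.

\medskip\noindent\emph{Step 2: decoupling the players.}
Define the convex functions $\phi(u)=U(u,\omega)-U(z)$ and $\psi(v)=U(z)-U(\theta,v)$. For $u\in B_2(\theta,11f)$ and $v\in B_2(\omega,11f)$, the bound $\ell\le\zeta$ gives
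\begin{equation}\label{e:decouple}
U(u,v)=U(z)+\phi(u)-\psi(v)+O(\zeta f^2),\qquad
F(u,v)=(\nabla\phi(u),\nabla\psi(v))+O(\zeta f).
\end{equation}
Let a block of length $t$ move the first player from $a$ to $b$. By Lemma~\ref{l:block}, $t\|\nabla\tilde\phi(b)\|=O(f)$, so $t^2\|\nabla\tilde\phi(b)\|^2=t^2\|\nabla\phi(b)\|^2+O(t\zeta f^2)$. The lemma then gives, for $u\in B_2(\theta,11f)$,
\begin{gather}
\|b-u\|^2+2t\big(\phi(b)-\phi(u)\big)+t^2\|\nabla\phi(b)\|^2\le\|a-u\|^2+O(t\zeta f^2),\label{e:local}\\
\|\nabla\phi(b)\|\le\|\nabla\phi(a)\|+O(\zeta f).\label{e:mono}
\end{gather}

\noindent\emph{Step 3: a ladder acts as one block.}
Let $a_0,\dots,a_m$ be the first player's positions before the ladder and after each of its blocks. Put
\[
G_j=\|\nabla\phi(a_j)\|,\qquad r_j=\phi(a_{j-1})-\phi(a_j)-t_jG_j^2 .
\]
Adding \eqref{e:local} at $u=a_{j-1}$ and at $u=a_j$ shows $r_j\ge_*0$. From \eqref{e:mono} and $G_m=O(f)$ we get $G_j^2-G_m^2\ge-O((m-j)\zeta f^2)$. Note that $\sum_jt_j(m-j)=O(1)$. Hence
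\[
S^\circ:=\sum_{j=1}^m\big[t_j^2(G_j^2-G_m^2)+2t_jr_j\big]\ge_*0 .
\]
Call $S=\max\{S^\circ,0\}$ the \emph{slack} of the ladder. Since $t_j=\sum_{i<j}t_i$ for $j\ge2$, summation by parts gives
\[
\sum_{j=1}^m\big[2t_j(\phi(a_j)-\phi(a_m))+t_j^2G_j^2\big]
=G_m^2+S^\circ+2\sum_{j\ge2}t_j^2(G_j^2-G_m^2)-2t_1r_1 .
\]
By convexity and the choice of $m$, we have $t_1r_1\le t_1G_0\|a_0-a_1\|\le22t_1(1+11L)f^2\le_*0$. So the right side above is $\ge_*G_m^2+S$. Summing \eqref{e:local} over the ladder yields
\begin{equation}\label{e:ladder}
\|a_m-u\|^2+2\big(\phi(a_m)-\phi(u)\big)+G_m^2+S\le_*\|a_0-u\|^2\qquad(u\in B_2(\theta,11f)).
\end{equation}

\noindent\emph{Step 4: progress toward the equilibrium.}
Apply \eqref{e:block} to $\tilde\phi$ with $u=0$. Strong concavity gives $-U(0,\tilde\omega)\ge\frac\mu2\|\tilde\omega\|^2\ge_*\frac\mu4\|\omega\|^2$. With \eqref{e:decouple}, a block of the first player satisfies
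\[
\|a\|^2-\|b\|^2\ge2tU(z)+2t\big(\phi(b)-\psi(\tilde\omega)\big)+t^2\|\nabla\phi(b)\|^2+\tfrac{t\mu}2\|\omega\|^2-O(t\zeta f^2).
\]
Likewise, a block of the second player, with the first held at $\tilde\theta$, satisfies
\[
\|a\|^2-\|b\|^2\ge-2tU(z)+2t\big(\psi(b)-\phi(\tilde\theta)\big)+t^2\|\nabla\psi(b)\|^2+\tfrac{t\mu}2\|\theta\|^2-O(t\zeta f^2).
\]
We sum these over the round. The terms in $U(z)$ cancel within each ladder and have mean zero in the final block. The terms in $\mu$ total at least $\mu\|z\|^2$.

Let $c=\sum_jt_j^2\le1$. In the ladder that the first player leads, the terms involving $\phi$ total $\sum_jt_j^2G_j^2\ge_*cG_m^2$. In the other ladder they total
\[
\sum_j\big[2t_j(\phi(a_j)-\phi(a_{j-1}))+t_j^2G_j^2\big]=-cG_m^2-S^\circ .
\]

Let $x_0=\theta$. Let $x_1,x_2,x_3$ be the first player's positions after the first ladder, the second ladder and the whole round. Put $g_i=\nabla\phi(x_i)$, and let $S_1,S_2$ be the two slacks. Call the player \emph{forward} if its rate in the kick is positive, in which case $x_3=x_2$, and \emph{backward} otherwise. The kick has mean zero, so it raises this player's expected squared norm by $\gamma^2\|g_1\|^2+O(\zeta f^2)$. If $z^+$ is the endpoint of the round, we conclude that
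\begin{equation}\label{e:account}
\|z\|^2-\E\|z^+\|^2\ge_*\mu\|z\|^2+\E Y_\phi+\E Y_\psi,
\end{equation}
where $Y_\psi$ is defined symmetrically to
\[
Y_\phi=-\big|\|g_1\|^2-\|g_2\|^2\big|-S_1-S_2-\gamma^2\|g_1\|^2+
\begin{cases}-2\gamma\phi(x_2)&\text{if forward},\\
2\gamma\phi(x_3)+\gamma^2\|g_3\|^2&\text{if backward}.\end{cases}
\]

\noindent\emph{Step 5: departures from linearity are paid for by the gradient norm.}
Let
\[
\delta=\|g_0\|^2-\|g_3\|^2+C_1\zeta f^2 .
\]
We show that, for a large universal $C_1$, we have $\delta\ge\zeta f^2$ and
\begin{equation}\label{e:Y}
Y_\phi\ge-O\big(\delta+\|g_0\|\sqrt\delta\big)+
\begin{cases}(4\gamma+\gamma^2)\|g_0\|^2&\text{if forward},\\
-4\gamma\|g_0\|^2&\text{if backward}.\end{cases}
\end{equation}
Put $d=x_1-x_0$, $e_1=d+g_0$, $D_1=\phi(x_1)-\ip{g_0}{d}\ge0$ and $\delta_1=\|g_0\|^2-\|g_1\|^2$. Inequality \eqref{e:ladder} for the first ladder at $u=x_0$ reads
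\begin{equation}\label{e:first}
\|e_1\|^2+2D_1+S_1\le_*\delta_1 .
\end{equation}
The second ladder starts at $x_1\mp\gamma g_1+O(\zeta f)$. The error $O(\zeta f)$ can be dropped in \eqref{e:ladder}, because all distances involved are $O(f)$.

\smallskip\emph{Forward case.}
Put $e_2=x_2-x_1+(1+\gamma)g_1$ and $D_2=\phi(x_2)-\phi(x_1)-\ip{g_1}{x_2-x_1}\ge0$. Let $\delta_2=\|g_1\|^2-\|g_2\|^2$. Inequality \eqref{e:ladder} for the second ladder, at $u=x_1$ and at $u=x_2$, gives
\[
\|e_2\|^2-2\gamma\ip{e_2}{g_1}+2D_2\le_*\delta_2-S_2,\qquad
2\ip{e_2}{g_1}-\|e_2\|^2\le_*\delta_2-S_2 .
\]
Adding $\gamma$ times the second inequality to the first,
\[
(1-\gamma)\|e_2\|^2+2D_2+(1+\gamma)S_2\le_*(1+\gamma)\delta_2 .
\]
So $\delta_1,\delta_2\ge_*0$, and their sum is $\|g_0\|^2-\|g_3\|^2$. For large $C_1$ it follows that $\delta\ge\zeta f^2$, and that $|\delta_i|,\|e_i\|^2,D_i,S_i$ are all $O(\delta)$ for $i=1,2$. Therefore
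\begin{align*}
\phi(x_2)&=\ip{g_0}{e_1-g_0}+D_1+\ip{g_1}{e_2-(1+\gamma)g_1}+D_2\\
&=-(2+\gamma)\|g_0\|^2+O\big(\delta+\|g_0\|\sqrt\delta\big),
\end{align*}
which gives \eqref{e:Y}.

\smallskip\emph{Backward case.}
We compare with the point $u=x_1-\gamma d$, which lies between $x_0$ and $x_1$. Put $v=x_2-u$, $w=g_0-g_1$ and $\bar g=\frac14g_0+\frac34g_1$. Convexity gives
\begin{align*}
\phi(u)&\le(1-\gamma)\phi(x_1)\le\phi(x_1)-\gamma\ip{g_0}{d},\\
\phi(x_2)&\ge\phi(x_1)-\tfrac14D_1+\ip{\bar g}{x_2-x_1},
\end{align*}
where the second line averages the tangent planes at $x_0$ and $x_1$ with weights $\frac14$ and $\frac34$. Hence
\[
\phi(x_2)-\phi(u)\ge\ip{\bar g}{v}-\tfrac14D_1+\tfrac{3\gamma}4\ip wd .
\]
Also $x_1+\gamma g_1-u=\gamma(e_1-w)$. So \eqref{e:ladder} for the second ladder gives
\[
\|v+\bar g\|^2+\|g_2\|^2+S_2\le_*\|\bar g\|^2+\tfrac12D_1-\tfrac{3\gamma}2\ip wd+\gamma^2\|e_1-w\|^2 .
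\]
We bound the four terms on the right, using \eqref{e:first}:
\begin{align*}
\|\bar g\|^2&=\|g_0\|^2-\tfrac34\delta_1-\tfrac3{16}\|w\|^2,&
\tfrac12D_1&\le_*\tfrac14\delta_1,\\
-\ip wd&=\tfrac12(\delta_1+\|w\|^2)-\ip w{e_1}\le_*\delta_1+\|w\|^2,&
\|e_1-w\|^2&\le_*2(\delta_1+\|w\|^2).
\end{align*}
Since $\frac32\gamma+2\gamma^2\le\frac18$ and $\delta_1\ge_*0$, we obtain
\[
\|v+\bar g\|^2+S_2+\tfrac38\delta_1+\tfrac1{16}\|w\|^2\le_*\|g_0\|^2-\|g_2\|^2 .
\]
For the final block, \eqref{e:local} at $u=x_2$ and convexity give
\[
\|x_3-x_2+\gamma g_2\|^2\le_*\gamma^2\big(\|g_2\|^2-\|g_3\|^2\big).
\]
Thus $\|g_0\|^2-\|g_2\|^2$ and $\|g_2\|^2-\|g_3\|^2$ are both $\ge_*0$. For large $C_1$ it follows that $\delta\ge\zeta f^2$ and that both differences are $O(\delta)$. So is every term on the left of the last two displays and of \eqref{e:first}. In particular,
\[
x_2-x_0=v+(1-\gamma)d=-(2-\gamma)g_0+O(\sqrt\delta).
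\]
By convexity,
\[
\phi(x_3)\ge\ip{g_0}{x_2-x_0}+\ip{g_2}{x_3-x_2}\ge-2\|g_0\|^2-O\big(\delta+\|g_0\|\sqrt\delta\big),
\]
which gives \eqref{e:Y}.

\medskip\noindent\emph{Step 6: a Lyapunov function.}
The two cases in \eqref{e:Y} are equally likely, so their main terms average to $\frac{\gamma^2}2\|g_0\|^2$. By Young's inequality,
\[
\E Y_\phi\ge\tfrac{\gamma^2}4\|g_0\|^2-C_2\,\E\delta
\]
for a universal $C_2\ge1$, and likewise for $Y_\psi$. Over the two players, the quantities $\|g_0\|^2$ sum to $f^2$. By \eqref{e:decouple} and $\|g_3\|=O(f)$, the quantities $\|g_3\|^2$ sum to $\|F(z^+)\|^2+O(\zeta f^2)$.

Define $V(z)=\|z\|^2+C_2\|F(z)\|^2$. Then \eqref{e:account} gives, for a universal $C_3$,
\[
V(z)-\E V(z^+)\ge\mu\|z\|^2+\big(\gamma^2/4-C_3\zeta\big)f^2 .
\]
Now fix $\zeta$ so that $(C_2+C_3)\zeta\le\gamma^2/4$. Since $\mu\le\zeta$,
\begin{equation}\label{e:contract}
\E V(z^+)\le(1-\mu)V(z).
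\end{equation}
The standing condition $\|z\|+50f\le R$ holds whenever $V(z)\le(R/51)^2$.

\medskip\noindent\emph{Step 7: conclusion.}
We may assume $R\ge7r$, since otherwise $\mathcal E=\emptyset$ works for $c_0\ge49$. Apply Lemma~\ref{l:block} with $u_0=0$ to the two opening blocks. Each player stays in $B_2(0,2r)$ and ends its block with partial gradient at most $3r$. The second block changes the other partial gradient by at most $3\ell r$. So if $V_k$ denotes the value of $V$ after $k$ rounds, then $V_0=O(r^2)$.

Let $k_*$ be the first $k$ with $V_k>(R/51)^2$, and let $\mathcal E=\{k_*=\infty\}$. By \eqref{e:contract}, $V_{\min\{k,k_*\}}$ is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\mathcal E^c)=O(r^2/R^2)$. Iterating \eqref{e:contract} also gives
\[
\E\big[V_k\mathbf 1_{k_*>k}\big]\le(1-\mu)^kV_0 .
\]
On $\{k_*>k\}$, Step 1 shows that every iterate of the next round lies in $B_2(0,R)$ and has squared norm $O(V_k)$.

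Finally, by Lemma~\ref{l:block}, the opening and each round take at most
\[
O\Big(m+\sum_j(t_jL)^\nu\Big)=O\big((1+L)^\nu\big)=O\Big(\Big(\frac{\kappa+\chi}{1+\chi}\Big)^{\nu}\Big)=O(\mu K_\nu)
\]
steps, where the constants now depend on the fixed $\zeta$. The number $k$ of rounds completed by time $T$ is deterministic, and it satisfies $\mu k\ge T/(C_4K_\nu)-2$ for a universal $C_4$. The theorem follows.
\end{proof}

\end{document}
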